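\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks

\newcommand{\id}{\mathit{id}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{How entangled can an ambiguous state be?\\ Universality and dimension bounds for Jordan-product states over time}
\author{Claude}
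\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A bipartite quantum state is ambiguous if it can also be read as a state over time, that is, if it factorises into one of its marginals and a channel. Lorenz, Brunner and Benedetti base their framework for quantum representation learning on such states. For the Leifer-Spekkens factorisation they are the states with positive partial transpose (PPT), from which no entanglement can be distilled. For the Jordan-product factorisation, which underlies pseudo-density matrices, weakly entangled non-PPT examples are known, but the kind and amount of entanglement the class allows have remained open.

Here we determine both, in finite dimensions. First, every bipartite state can be converted exactly and reversibly, by local operations and classical communication, into a state on larger systems that is Jordan-product ambiguous in both directions. For an $N\times N$ state, $N^{1+o(1)}$ qubits per side suffice, and for a maximally entangled one $\Omega(N)$ are necessary. Second, with $d$ the smaller local dimension, the largest distillable entanglement of a Jordan-product ambiguous state is $\log\log d+O(1)$, and the largest logarithmic negativity is $\frac14\log d+O(1)$. Third, a state is PPT exactly when $d_X$ copies of it are jointly Jordan-product ambiguous, where $d_X$ is the dimension of the input system, and in general fewer copies do not suffice.
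\end{abstract}

\section{Introduction} \label{sec:intro}

Any joint probability distribution can be written as a marginal followed by a stochastic map. In machine learning this is what equips a latent-variable model with an encoder and a decoder. In causal inference it is the reason that correlations between two variables never exclude a direct influence of one on the other. Quantum analogues of this factorisation are provided by \emph{state-over-time} (SOT) maps, which combine a state and a channel into one bipartite operator \cite{LS13,HHP17,FP22}. Prominent among them is the \emph{Jordan-product} (JP) map, which reproduces the pseudo-density matrices of sequential measurements \cite{FJV15} and is singled out by natural axioms \cite{LN24}.

Not every quantum state factorises under this map. Lorenz, Brunner and Benedetti \cite{LBB26} call a state that factorises under a given SOT map \emph{ambiguous}, and suggest viewing the entanglement available to ambiguous states as an inductive bias for representation learning. They prove that the ambiguous states of the Leifer-Spekkens (LS) map are those with positive partial transpose (PPT). They also recover the criterion of Song and Parzygnat \cite{SP25}: a state is JP-ambiguous iff it becomes PPT after a certain dephasing of the input system. A numerically found $3\times2$ state, whose partial transpose has an eigenvalue of about $-0.016$, shows that the latter class contains distillable states. They leave the nature of the entanglement in this class open \cite[Sec.~6.5]{LBB26}. So how far beyond PPT does JP-ambiguity reach?

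Earlier work suggests that it does not reach far. Song et al.~\cite{SNR24}, who speak of \emph{temporally compatible} states, found entangled two-qubit examples but proved that their negativity cannot exceed $(\sqrt2-1)/2$. For two qubits, then, enough entanglement excludes a temporal explanation, and a similar observation was made in a Gaussian setting \cite{STW25}. In any dimension, the channel in the factorisation is itself PPT on the support of the marginal \cite{LBB26,TBP26}. The closest quantitative result in high dimension that we know of is due to Hoogsteder-Riera \cite{Hoo26}, who determines the isotropic states in the \emph{convex hull} of all JP states over time. That set allows mixtures of non-positive operators, and its members need not factorise. We are not aware of earlier JP-ambiguous states with unbounded entanglement.

In this work we show that, once the dimension is left free, JP-ambiguity places no restriction on entanglement at all. Every finite-dimensional state is equivalent, under local operations and classical communication (LOCC), to one that is JP-ambiguous in both directions. In particular, a state over time can hold any number of perfect Bell pairs. The price is paid in dimension, and we determine it up to constants. With $d$ the smaller local dimension, the largest distillable entanglement is $\log\log d+O(1)$ and the largest logarithmic negativity is $\frac14\log d+O(1)$.

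In more detail, Sec.~\ref{sec:prelim} fixes notation and recalls the results we use. Sec.~\ref{sec:universality} constructs an ambiguous equivalent of an arbitrary state (Thm.~\ref{thm:universal}). Sec.~\ref{sec:bounds} gives the upper bounds and matching examples for distillable entanglement (Thm.~\ref{thm:ED}) and negativity (Thm.~\ref{thm:EN}). Sec.~\ref{sec:copies} shows that the gap between JP and LS closes under tensor powers, and finds how many copies this takes in the worst case (Thm.~\ref{thm:copies}). We conclude in Sec.~\ref{sec:discussion}. Longer proofs are collected in App.~\ref{app:proofs}.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation and conventions} \label{subsec:notation}

All systems are finite-dimensional and logarithms are to base $2$. A system $X$ has Hilbert space $\cX$, dimension $d_X$ and identity operator $\id_X$. We write $\rho_X$ for the marginal of a joint state $\rho$, and omit identity operators and identity channels in tensor products. The operator, trace and Hilbert-Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The swap operator is $S$, and $[N]:=\{0,\dots,N-1\}$. By $W_s$, $s\in[N^2]$, we denote the Weyl unitaries on $\C^N$. They are orthogonal in the Hilbert-Schmidt inner product, include the identity, and satisfy $N^{-2}\sum_sW_s\alpha W_s^\dagger=\tr[\alpha]\,\id/N$.

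The partial transpose is $\cT_X$, and a state $\rho$ is PPT if $\cT_X(\rho)\succeq0$. The spectrum of $\cT_X(\rho)$ depends neither on the basis nor on the factor that is transposed. A linear map $\cE$ from $X$ to $Y$ has Jamio{\l}kowski and Choi operators
\begin{align}
D^J(\cE):=\sum_{i,j}\dyad{j}{i}\otimes\cE(\dyad{i}{j}),\qquad D^C(\cE):=\cT_X\big(D^J(\cE)\big).
\end{align}
It is a channel iff $D^C(\cE)\succeq0$ and $\tr_YD^C(\cE)=\id_X$.

Two bipartite states are \emph{LOCC-equivalent} if a single copy of either can be turned into the other, deterministically and without error, by LOCC. Such states agree on every LOCC monotone. We study two monotones: the \emph{logarithmic negativity} $E_N(\rho):=\log\|\cT_X(\rho)\|_1$ \cite{VW02}, and the \emph{distillable entanglement} $E_D(\rho)$, the optimal asymptotic rate at which LOCC produces Bell pairs from copies of $\rho$. Both vanish on PPT states \cite{HHH98}. Writing $H$ for the von Neumann (or Shannon) entropy and $D(\cdot\|\cdot)$ for the relative entropy, the hashing inequality \cite{DW05} and the Rains bound \cite{Rai01} state that, for all states $\rho,\omega$ on $X\otimes Y$,
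\begin{align}
H(\rho_Y)-H(\rho)\ \le\ E_D(\rho)\ \le\ D(\rho\|\omega)+\log\|\cT_X(\omega)\|_1 . \label{eq:hashing-rains}
\end{align}
Finally, among non-negative integer random variables $n$ of given mean the geometric one has the largest entropy, which gives
\begin{align}
H(n)\ \le\ \log\big(e\,(1+\Ex n)\big). \label{eq:geometric}
\end{align}

\subsection{Ambiguous states} \label{subsec:ambiguous}

From now on `ambiguous' means JP-ambiguous, unless stated otherwise.

\begin{definition} \label{def:ambiguous}
A state $\rho$ on $X\otimes Y$ is \emph{ambiguous} if there is a channel $\cE$ from $X$ to $Y$ with
\begin{align}
\rho\ =\ \cE\odot^{JP}\rho_X\ :=\ \tfrac12\big(D^J(\cE)\,\rho_X+\rho_X\,D^J(\cE)\big).
\end{align}
It is \emph{two-way ambiguous} if this also holds with the roles of $X$ and $Y$ exchanged.
\end{definition}

The operational meaning is as follows (see \cite[Prop.~II.4]{SP25}). Prepare $\rho_X$, projectively measure a $\pm1$-valued observable $O$, apply $\cE$, and measure an observable $O'$. The expected product of the two outcomes is then $\tr[\rho\,(O\otimes O')]$, just as for two separate systems in the state $\rho$.

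For an operator $h\succeq0$ with non-zero eigenvalues $p_k$ and corresponding spectral projectors $P_k$, define the dephasing map
\begin{align}
\cK_h(\alpha)\ :=\ \sum_{k,l}\frac{2\sqrt{p_kp_l}}{p_k+p_l}\,P_k\,\alpha\,P_l . \label{eq:K}
\end{align}
It is unchanged when $h$ is rescaled, and it commutes with transposition in an eigenbasis of $h$.

\begin{theorem}[{\cite{SP25}}; see also {\cite[Sec.~6.4]{LBB26}}] \label{thm:criterion}
A state $\rho$ on $X\otimes Y$ is ambiguous iff $\cK_{\rho_X}(\rho)$ is PPT.
\end{theorem}

This condition is called DX-PPT in \cite{LBB26}. It holds for all PPT states and requires no assumption on ranks. In particular, ambiguity is unaffected by enlarging the local spaces, or by restricting them to the supports of the marginals.

\section{Every state has an ambiguous equivalent} \label{sec:universality}

Thm.~\ref{thm:criterion} presents two obstacles to strongly entangled examples. First, $\cK_{\rho_X}$ only suppresses coherence between eigenvalues of very different size, whereas a maximally entangled state has a flat marginal. Second, the coefficients in Eq.~\eqref{eq:K} never vanish, so some coherence always remains. We deal with these in turn.

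\subsection{Shaping the marginals} \label{subsec:shaping}

Suppose Bob holds a random string with $M-1$ letters from an alphabet of size $L$. Alice coherently appends the first $k$ letters to her system, where $k$ is the value of one of her observables. To someone who knows the string this is merely a local isometry. In Alice's marginal, however, the eigenvalues belonging to the value $k$ have shrunk by a factor $L^k$. The spectrum is now spread over many scales, much like that of an embezzling state \cite{vDH03}, although only classical randomness was added. Doing this on both sides gives the following.

\begin{lemma} \label{lem:shaping}
Let $\tau$ be a state on $A\otimes B$ with maximally mixed marginals. Let $\{P_k\}_{k\in[M]}$ and $\{Q_k\}_{k\in[M]}$ be projective measurements on $A$ and $B$. For an integer $L\ge2$ set
\[
h_A:=\sum_kL^{-k}P_k,\qquad h_B:=\sum_kL^{-k}Q_k .
\]
If $\cK_{h_A}(\tau)$ and $\cK_{h_B}(\tau)$ are both PPT, then $\tau$ is LOCC-equivalent to a two-way ambiguous state with $d_X=d_AL^{2(M-1)}$ and $d_Y=d_BL^{2(M-1)}$.
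\end{lemma}
\begin{proof}
See App.~\ref{app:universality}.
\end{proof}

We refer to $k$ as the \emph{level}. The maps $\cK_{h_A}$ and $\cK_{h_B}$ multiply the coherence between levels $k$ and $l$ by $\kappa_{k-l}$, where
\begin{align}
\kappa_j\ :=\ \frac{2}{L^{j/2}+L^{-j/2}}\ \le\ 2L^{-|j|/2}. \label{eq:kappa}
\end{align}

\subsection{A key that dephasing erases} \label{subsec:key}

Next we make the entanglement of a given state depend on coherence between levels. Each party encrypts their system with a random unitary, as in the quantum one-time pad \cite{AMTW00}, and stores the key in the Fourier basis of a level register. The key can be read perfectly, but dephasing the levels erases it, as happens to a phase reference under a superselection rule \cite{BRS07}. If the encryption channel has a positive \emph{definite} Jamio{\l}kowski operator, then a partial erasure already yields a PPT state.

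\begin{lemma} \label{lem:key}
Let $U_0,\dots,U_{M-1}$ be unitaries on $\C^N$ such that $\cR:=\frac1M\sum_sU_s(\cdot)U_s^\dagger$ satisfies $D^J(\cR)\succeq\gamma\,\id$ for some $\gamma>0$. Let $L\ge(1+4/\gamma)^2$ be an integer. Then every state on $\C^N\otimes\C^N$ is LOCC-equivalent to a two-way ambiguous state with $d_X=d_Y=N^3ML^{2(M-1)}$.
\end{lemma}
\begin{proof}
See App.~\ref{app:universality}.
\end{proof}

The $N^2$ Weyl unitaries meet the hypothesis with $\gamma=1/N$. Since the number of keys enters the dimension exponentially, it pays to use fewer.

\begin{lemma} \label{lem:few-keys}
For every $n\ge2$ there are $2n-1$ unitaries on $\C^n$ whose uniform mixture $\cR_n$ has a positive definite Jamio{\l}kowski operator.
\end{lemma}
\begin{proof}
See App.~\ref{app:universality}.
\end{proof}

\subsection{Universality} \label{subsec:universality}

\begin{theorem} \label{thm:universal}
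For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that the following hold for all $N\ge2$.
\begin{enumerate}[label=(\arabic*), leftmargin=1.3cm]
\item Every state on $\C^N\otimes\C^N$ is LOCC-equivalent to a two-way ambiguous state with $\log d_X=\log d_Y\le c_\varepsilon N^{1+\varepsilon}$.
\item Every ambiguous state that is LOCC-equivalent to the maximally entangled state on $\C^N\otimes\C^N$ has $\log\min(d_X,d_Y)\ge N/64$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $n$ with $n^{\varepsilon/2}\ge2$, and let $\gamma_n>0$ be the least eigenvalue of $D^J(\cR_n)$ from Lem.~\ref{lem:few-keys}. Let $g$ be minimal with $n^g\ge N$, and embed both local spaces into $\C^{n^g}$. The channel $\cR_n^{\otimes g}$ is a uniform mixture of
\[
M=(2n-1)^g\le(n^g)^{1+\varepsilon/2}\le(nN)^{1+\varepsilon/2}
\]
unitaries, and $D^J(\cR_n^{\otimes g})\succeq\gamma_n^g\,\id$. Hence Lem.~\ref{lem:key} applies with $\log L=O_\varepsilon(\log N)$. It gives $\log d_X=\log d_Y=O_\varepsilon(N^{1+\varepsilon/2}\log N)$, which proves (1). A state as in (2) has $E_D=\log N$, so (2) follows from the upper bound in Thm.~\ref{thm:ED} below.
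\end{proof}

Any entanglement monotone therefore takes the same values on two-way ambiguous states as on all states. The two-qubit threshold of \cite{SNR24} thus has no dimension-independent analogue, whichever monotone one uses. Since LOCC preserves the PPT property, it also follows that DX-PPT$\setminus$PPT contains bound entangled states iff non-PPT bound entangled states exist at all.

\section{Entanglement in a given dimension} \label{sec:bounds}

Throughout this section $d:=\min(d_X,d_Y)$, and we assume $d\ge2$. The upper bounds need ambiguity in one direction only, while the examples are two-way ambiguous.

\subsection{Some useful facts} \label{subsec:useful}

Let $\rho$ be ambiguous. Restricting $X$ to the support of $\rho_X$, we may assume that $\rho_X$ is invertible; the numbers $d_X$ and $d_Y$ will only be used as upper bounds on the dimensions. As is common in one-shot information theory (see, e.g., \cite{TH13}), we group the eigenvalues of $\rho_X$ by size. For $k\ge0$ let $s_k:=2^{-k}$, and let $P_k$ be the spectral projector of $\rho_X$ for the interval $(s_k/2,s_k]$. Its rank $r_k$ and weight $w_k:=\tr[P_k\rho_X]$ satisfy
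\begin{align}
w_k\ \le\ r_ks_k\ \le\ 2w_k,\qquad \sum_kw_k=1,\qquad\sum_kr_k\le d_X. \label{eq:bins}
\end{align}
Set $\Gamma:=\cT_X(\rho)$, with the transpose taken in an eigenbasis of $\rho_X$, and $\Gamma_{kl}:=P_k\Gamma P_l$.

\begin{lemma} \label{lem:blocks}
For an ambiguous state $\rho$, all $k,j\ge0$ and $l=k+j$,
\begin{enumerate}[label=(\arabic*), leftmargin=1.3cm]
\item $\|\Gamma_{kl}\|_1\ \le\ s_k\sqrt{r_kr_l}\ \le\ 2\cdot2^{j/2}\sqrt{w_kw_l}$;
\item $\|\Gamma_{kl}\|_1\ \le\ 2\sqrt d\;2^{-j/2}\,w_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
See App.~\ref{app:bounds}.
\end{proof}

The first bound comes from complete positivity of the channel and is good for nearby scales. The second also uses positivity of $\rho$ and is good for distant scales.

\begin{lemma} \label{lem:pinching}
The state $\omega:=\sum_kP_k\rho P_k$ satisfies $D(\rho\|\omega)\le\log\big(2e\log(6d)\big)$.
\end{lemma}
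\begin{proof}
See App.~\ref{app:bounds}.
\end{proof}

\subsection{Distillable entanglement} \label{subsec:ED}

Thm.~\ref{thm:universal}(1) already provides $(1-o(1))\log\log d$ perfect Bell pairs in a single copy. To come within an additive constant of the optimum we use the following states. They are mixtures of shifted maximally entangled states (up to boundary terms), with the shift $j$ distributed in proportion to the coefficients $\kappa_j$ themselves.

\begin{proposition} \label{prop:ED-example}
For every $N\ge1$ there is a two-way ambiguous state $\rho$ with $d_X=d_Y=N\cdot16^{N-1}$ and $E_D(\rho)\ge\log N-\log(18e)$.
\end{proposition}
\begin{proof}
See App.~\ref{app:bounds}.
\end{proof}

\begin{theorem} \label{thm:ED}
Every ambiguous state on $X\otimes Y$ has $E_D\le\log\log d+6$. Some two-way ambiguous state on $X\otimes Y$ has $E_D\ge\log\log d-8$.
\end{theorem}
\begin{proof}
For $\omega$ as in Lem.~\ref{lem:pinching}, Lem.~\ref{lem:blocks}(1) gives $\|\cT_X(\omega)\|_1=\sum_k\|\Gamma_{kk}\|_1\le2$. By the Rains bound in Eq.~\eqref{eq:hashing-rains} and $6d\le d^4$,
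\[
E_D(\rho)\ \le\ \log\big(4e\log(6d)\big)\ \le\ \log\log d+\log(16e)\ \le\ \log\log d+6 .
\]
For the example, apply Prop.~\ref{prop:ED-example} with $N:=1+\lfloor\frac15\log d\rfloor$. The state fits into $X\otimes Y$ because $N\cdot16^{N-1}\le32^{N-1}\le d$. It has $E_D\ge\log\log d-\log(90e)$, and $90e<2^8$.
\end{proof}

\subsection{Negativity} \label{subsec:EN}

The logarithmic negativity can be exponentially larger than the distillable entanglement, and two levels are enough for this. The following example adapts two known ideas: a large negativity can depend on the coherence of a single qubit \cite{HHHO05}, and an off-diagonal block can be compensated by noise placed where the partial transpose sends it \cite{HPHH08}.

For $m\ge1$ let $\cX=\cX_0\oplus\cX_1$ and $\cY=\cY_0\oplus\cY_1$. Here $\cX_0=\cY_0=\C^m$ has basis $\{\ket{a}\}_{a\in[m]}$, and $\cX_1=\cY_1=\C^{m^2}$ has basis $\{\ket{e_s}\}_{s\in[m^2]}$. Let $\pi$ be the projector onto $(\cX_0\otimes\cY_1)\oplus(\cX_1\otimes\cY_0)$, and define
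\begin{align}
\ket{\psi_s}:=\frac1{\sqrt m}\sum_{a}\ket{a}\otimes W_s\ket{a}\ +\ \ket{e_s,e_s},\qquad
\rho^{(m)}:=\frac16\Big(\frac1{m^2}\sum_s\dyad{\psi_s}+\frac2{m^3}\,\pi\Big). \label{eq:EN-example}
\end{align}

\begin{proposition} \label{prop:EN-example}
The operator $\rho^{(m)}$ is a two-way ambiguous state with $d_X=d_Y=m(m+1)$ and $\|\cT_X(\rho^{(m)})\|_1=\frac13\big(1+\max(2,\sqrt m)\big)$.
\end{proposition}
\begin{proof}
See App.~\ref{app:bounds}.
\end{proof}

\begin{theorem} \label{thm:EN}
Every ambiguous state $\rho$ on $X\otimes Y$ has $\|\cT_X(\rho)\|_1\le28\,d^{1/4}$. Some two-way ambiguous state $\rho$ on $X\otimes Y$ has $\|\cT_X(\rho)\|_1\ge\frac13d^{1/4}$.
\end{theorem}
\begin{proof}
Fix $j$ and sum the bounds of Lem.~\ref{lem:blocks} over $k$, using $\sum_k\sqrt{w_kw_{k+j}}\le1$. Since $\Gamma$ is Hermitian,
\[
\|\Gamma\|_1\ \le\ 2\sum_{j\ge0}\sum_k\|\Gamma_{k,k+j}\|_1\ \le\ 4\sum_{j\ge0}\min\big(2^{j/2},\sqrt d\,2^{-j/2}\big)\ \le\ \frac{8\,d^{1/4}}{1-2^{-1/2}}\ \le\ 28\,d^{1/4}.
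\]
The third step splits the sum at $j=\frac12\log d$ into two geometric series whose terms are at most $d^{1/4}$. For the example, take the largest $m$ with $m(m+1)\le d$ in Prop.~\ref{prop:EN-example}, and note that $d<(m+2)^2\le(1+\sqrt m)^4$.
\end{proof}

For comparison, when $d_X=d_Y=d>5$ the convex hull of all JP states over time contains the isotropic state of singlet fraction $\sqrt{d-1}/d$ \cite[Thm.~3.14]{Hoo26}, whose partial transpose has trace norm $\sqrt{d-1}$. Asking that the state itself factorise therefore halves this exponent.

\section{Many copies bring back the PPT condition} \label{sec:copies}

Since $E_N$ is additive, tensor powers of a non-PPT state become ever more entangled, and one may ask for how long they can stay ambiguous. Ambiguity of $\rho^{\otimes n}$ is understood here with respect to the systems $X^{\otimes n}$ and $Y^{\otimes n}$, with an arbitrary joint channel between them.

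\begin{theorem} \label{thm:copies}
\leavevmode
\begin{enumerate}[label=(\arabic*), leftmargin=1.3cm]
\item Let $\rho$ be a state on $X\otimes Y$ such that $\rho_X$ has $r$ distinct non-zero eigenvalues, and let $n\ge r$. Then $\rho^{\otimes n}$ is ambiguous iff $\rho$ is PPT. In particular this holds for $n=d_X$.
\item For every $N\ge2$ there is a non-PPT state $\rho$ on $\C^N\otimes\C^N$ such that $\rho^{\otimes n}$ is ambiguous for all $1\le n\le N-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See App.~\ref{app:copies}.
\end{proof}

In terms of the hierarchy of \cite{LBB26}, a state is LS-ambiguous iff all its tensor powers are JP-ambiguous. When $X$ is a qubit, two copies of any non-PPT state already fail to be JP-ambiguous.

\section{Discussion} \label{sec:discussion}

We have located the JP-ambiguous states between the PPT states and the set of all states. With $d$ the smaller local dimension, the largest values of the two monotones are as follows.

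\begin{center}
\begin{tabular}{lccc}
\toprule
 & LS-ambiguous (PPT) & JP-ambiguous (DX-PPT) & all states\\
\midrule
$E_D$ & $0$ & $\log\log d+O(1)$ & $\log d$\\[2pt]
$E_N$ & $0$ & $\frac14\log d+O(1)$ & $\log d$\\
\bottomrule
\end{tabular}
\end{center}

Up to LOCC-equivalence the middle class is everything, while its part that is stable under tensor powers is exactly PPT. For causal inference from the correlators described in Sec.~\ref{subsec:ambiguous}, the value of an entanglement monotone can thus exclude a direct-cause explanation only together with further information, such as a bound on the dimension. Thms.~\ref{thm:ED} and \ref{thm:EN} give such criteria, and a bound on either one of the two dimensions is enough.

For representation learning, our results concern the factorisation of a fixed joint state. They do not circumvent the no-go theorem of \cite[Sec.~5]{LBB26}, by which a non-trivial map $\cE\odot^{JP}(\cdot)$ cannot be positive on all inputs. They do quantify what JP-based inference on restricted inputs, as considered in \cite[App.~A.3]{LBB26}, could offer. A model with $q$ visible and $q$ latent qubits can carry $\log q+O(1)$ ebits of distillable entanglement between the two, and no more.

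Some questions remain. We have not optimised the constants, and for two qubits the bound of \cite{SNR24} is stronger than ours. Thm.~\ref{thm:universal} also leaves a factor $N^{o(1)}$ between the number of qubits that suffices for exact LOCC-equivalence and the number that is necessary, and we do not know whether $O(N)$ qubits are enough.

\begin{thebibliography}{AMTW00}

\bibitem[AMTW00]{AMTW00}
A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de Wolf.
Private quantum channels.
In \emph{Proc. 41st FOCS}, pages 547--553, 2000.

\bibitem[BRS07]{BRS07}
S.~D. Bartlett, T.~Rudolph, and R.~W. Spekkens.
Reference frames, superselection rules, and quantum information.
\emph{Rev. Mod. Phys.}, 79:555, 2007.

\bibitem[DW05]{DW05}
I.~Devetak and A.~Winter.
Distillation of secret key and entanglement from quantum states.
\emph{Proc. R. Soc. A}, 461:207--235, 2005.

\bibitem[FJV15]{FJV15}
J.~F. Fitzsimons, J.~A. Jones, and V.~Vedral.
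Quantum correlations which imply causation.
\emph{Sci. Rep.}, 5:18281, 2015.

\bibitem[FP22]{FP22}
J.~Fullwood and A.~J. Parzygnat.
On quantum states over time.
\emph{Proc. R. Soc. A}, 478:20220104, 2022.

\bibitem[HHH98]{HHH98}
M.~Horodecki, P.~Horodecki, and R.~Horodecki.
Mixed-state entanglement and distillation: Is there a ``bound'' entanglement in nature?
\emph{Phys. Rev. Lett.}, 80:5239, 1998.

\bibitem[HHHO05]{HHHO05}
K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim.
Locking entanglement with a single qubit.
\emph{Phys. Rev. Lett.}, 94:200501, 2005.

\bibitem[HHP$^+$17]{HHP17}
D.~Horsman, C.~Heunen, M.~F. Pusey, J.~Barrett, and R.~W. Spekkens.
Can a quantum state over time resemble a quantum state at a single time?
\emph{Proc. R. Soc. A}, 473:20170395, 2017.

\bibitem[Hoo26]{Hoo26}
M.~Hoogsteder-Riera.
The cone of states over time: exact tests and convergent two-sided hierarchies.
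arXiv:2611.18001, 2026.

\bibitem[HPHH08]{HPHH08}
K.~Horodecki, {\L}.~Pankowski, M.~Horodecki, and P.~Horodecki.
Low-dimensional bound entanglement with one-way distillable cryptographic key.
\emph{IEEE Trans. Inf. Theory}, 54:2621--2625, 2008.

\bibitem[LBB26]{LBB26}
R.~Lorenz, E.~Brunner, and M.~Benedetti.
Towards unsupervised representation learning for quantum data: quantum models with inference and generation.
arXiv:2609.00372, 2026.

\bibitem[LN24]{LN24}
S.~H. Lie and N.~H.~Y. Ng.
Quantum state over time is unique.
\emph{Phys. Rev. Research}, 6:033144, 2024.

\bibitem[LS13]{LS13}
M.~S. Leifer and R.~W. Spekkens.
Towards a formulation of quantum theory as a causally neutral theory of Bayesian inference.
\emph{Phys. Rev. A}, 88:052130, 2013.

\bibitem[Rai01]{Rai01}
E.~M. Rains.
A semidefinite program for distillable entanglement.
\emph{IEEE Trans. Inf. Theory}, 47:2921--2933, 2001.

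\bibitem[SNR$^+$24]{SNR24}
M.~Song, V.~Narasimhachar, B.~Regula, T.~J. Elliott, and M.~Gu.
Causal classification of spatiotemporal quantum correlations.
\emph{Phys. Rev. Lett.}, 133:110202, 2024. arXiv:2306.09336.

\bibitem[SP25]{SP25}
M.~Song and A.~J. Parzygnat.
Bipartite quantum states admitting a causal explanation.
arXiv:2507.14278, 2025.

\bibitem[STW$^+$25]{STW25}
M.~Song, J.~Thompson, M.~S. Winnel, B.~Shajilal, T.~C. Ralph, S.~M. Assad, and M.~Gu.
Gaussian atemporality: when Gaussian quantum correlations imply common cause.
arXiv:2508.11804, 2025.

\bibitem[TBP26]{TBP26}
K.~Tolotti, R.~Blank-Matthews, and A.~J. Parzygnat.
Causal confusion in quantum systems: distinguishing direct cause and common cause.
arXiv:2610.10004, 2026.

\bibitem[TH13]{TH13}
M.~Tomamichel and M.~Hayashi.
A hierarchy of information quantities for finite block length analysis of quantum tasks.
\emph{IEEE Trans. Inf. Theory}, 59:7693--7710, 2013.

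\bibitem[vDH03]{vDH03}
W.~van Dam and P.~Hayden.
Universal entanglement transformations without communication.
\emph{Phys. Rev. A}, 67:060302, 2003.

\bibitem[VW02]{VW02}
G.~Vidal and R.~F. Werner.
Computable measure of entanglement.
\emph{Phys. Rev. A}, 65:032314, 2002.

\bibitem[Wer89]{Wer89}
R.~F. Werner.
Quantum states with Einstein-Podolsky-Rosen correlations admitting a hidden-variable model.
\emph{Phys. Rev. A}, 40:4277, 1989.

\end{thebibliography}

\appendix

\section{Proofs} \label{app:proofs}

\subsection{Proofs Sec.~\ref{sec:universality}} \label{app:universality}

\begin{proof}[Proof of Lem.~\ref{lem:shaping}]
Let $R:=L^{M-1}$. For $u,v\in[R]$ define isometries that append a register $\C^R$ to $A$ and to $B$, respectively:
\[
V_u:=\sum_kP_k\otimes\ket{u\bmod L^k},\qquad V'_v:=\sum_kQ_k\otimes\ket{v\bmod L^k}.
\]
With two further $R$-dimensional registers, $A'$ for Alice and $B'$ for Bob, define the channel
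\begin{align}
\cL(\alpha):=\frac1{R^2}\sum_{u,v\in[R]}(V_u\otimes V'_v)\,\alpha\,(V_u\otimes V'_v)^\dagger\otimes\dyad{v}_{A'}\otimes\dyad{u}_{B'} .
\end{align}
Each party thus stores the label of the \emph{other} party's isometry. Let $X$ comprise Alice's three registers and $Y$ Bob's, and set $\rho:=\cL(\tau)$. The dimensions are as claimed.

The channel $\cL$ is a mixture of products of local isometries, so it is LOCC and preserves the PPT property. It is reversed by measuring $A'$ and $B'$, exchanging the outcomes and undoing $V_u$ and $V'_v$. Hence $\rho$ and $\tau$ are LOCC-equivalent.

Let $\pi_k$ project onto the first $L^k$ basis vectors of $\C^R$. As $L^k$ divides $R$, the residue $u\bmod L^k$ is uniform on $[L^k]$. Using $\tau_A=\id_A/d_A$ we find
\[
\rho_X=\frac1{R^2d_A}\sum_uV_uV_u^\dagger\otimes\id_{A'}=\frac1{R\,d_A}\sum_kL^{-k}\,P_k\otimes\pi_k\otimes\id_{A'} .
\]
For all $u,v$, the range of $V_uP_k\otimes\ket{v}_{A'}$ therefore lies in the eigenspace of $\rho_X$ with eigenvalue $L^{-k}/(Rd_A)$. Consequently $\cK_{\rho_X}$ multiplies $\cL(P_k\tau P_l)$ by $\kappa_{k-l}$. Summing over $k$ and $l$ gives
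\[
\cK_{\rho_X}(\rho)=\cL\big(\cK_{h_A}(\tau)\big),
\]
which is PPT. By symmetry $\cK_{\rho_Y}(\rho)=\cL(\cK_{h_B}(\tau))$ is PPT too, and Thm.~\ref{thm:criterion} completes the proof.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:key}]
Write $\cU_s:=U_s(\cdot)U_s^\dagger$, $\xi:=e^{2\pi i/M}$ and $\ket{f_s}:=M^{-1/2}\sum_{k\in[M]}\xi^{sk}\ket{k}$. Define a channel from $\C^N$ to $\C^N\otimes\C^M$ by
\[
\cN(\alpha):=\frac1M\sum_{s\in[M]}\cU_s(\alpha)\otimes\dyad{f_s}.
\]
The vectors $\ket{f_s}$ form an orthonormal basis. So $\cN$ is undone by measuring $s$ and applying $U_s^\dagger$, and it maps the maximally mixed state to the maximally mixed state.

Let $h:=\id\otimes\sum_kL^{-k}\dyad{k}$ and $\cM:=\cK_h\circ\cN$. Then
\[
M\cdot D^J(\cM)=\sum_{|j|<M}\kappa_j\,D_j\otimes\sum_{k-l=j}\dyad{k}{l},\qquad D_j:=\frac1M\sum_s\xi^{sj}D^J(\cU_s).
\]
Each $D^J(\cU_s)=(\id\otimes U_s)S(\id\otimes U_s^\dagger)$ is unitary, so the $j$-th term has norm at most $\kappa_j$. The term $j=0$ is $D^J(\cR)\otimes\id\succeq\gamma\,\id$. By Eq.~\eqref{eq:kappa},
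\[
\sum_{j\ne0}\kappa_j\le\frac4{\sqrt L-1}\le\gamma ,
\]
and therefore $D^J(\cM)\succeq0$. Now $D^J(\cM)$ is the Choi operator of $\cM\circ\cT$, so the latter map is completely positive. For any state $\alpha$ on the input of $\cM$ and a further system $Z$ it follows that $\cT_Z(\cM(\alpha))=(\cM\circ\cT)(\alpha^T)\succeq0$. Thus applying $\cM$ to one subsystem of any state gives a state that is PPT across the cut between the output of $\cM$ and everything else.

Let $\tau$ be a state on $A\otimes B=\C^N\otimes\C^N$. We first flatten its marginals, setting
\[
\tau':=\frac1{N^4}\sum_{s,t\in[N^2]}\tau_{st}\otimes\dyad{t}_{A''}\otimes\dyad{s}_{B''},\qquad\tau_{st}:=(W_s\otimes W_t)\,\tau\,(W_s\otimes W_t)^\dagger .
\]
This state is LOCC-equivalent to $\tau$, and its marginals on $AA''$ and $BB''$ are maximally mixed. The same is then true of $\tau'':=(\cN_A\otimes\cN_B)(\tau')$, whose local dimensions are $N^3M$. Applying $\cK_h$ on Alice's side turns $\tau''$ into a mixture of the states
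\[
(\cM_A\otimes\cN_B)(\tau_{st})\otimes\dyad{t}_{A''}\otimes\dyad{s}_{B''},
\]
each of which is PPT between Alice and Bob. The same holds on Bob's side. Lem.~\ref{lem:shaping}, applied to $\tau''$ with the projectors $\dyad{k}$ on the two level registers, now gives the claim.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:few-keys}]
Let $E:=\sum_{a=0}^{n-2}\dyad{a}{a+1}$, and for $t>0$ let $F:=\exp\big(t(E-E^\dagger)\big)$, a real orthogonal matrix. From the power series, for $j\ge0$ and $t\to0$,
\begin{align}
F_{a,a+j}=\frac{t^j}{j!}+O(t^{j+1}),\qquad F_{a+j,a}=\frac{(-t)^j}{j!}+O(t^{j+1}). \label{eq:F-entries}
\end{align}
With $\zeta:=e^{2\pi i/(2n-1)}$, define $U_s$ for $s\in[2n-1]$ by $(U_s)_{a,m}:=\zeta^{s(a+m)}F_{a,m}$. This is $F$ multiplied on both sides by a diagonal unitary, hence unitary. The uniform mixture $\cR_n$ satisfies
\[
\bra{m,a}D^J(\cR_n)\ket{m',b}=F_{a,m'}F_{b,m}\cdot\frac1{2n-1}\sum_s\zeta^{s(a+m'-b-m)} .
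\]
Since $|a+m'-b-m|\le2n-2$, the average over $s$ vanishes unless $m-a=m'-b$. So $D^J(\cR_n)$ is a direct sum, over $u=m-a$, of the real symmetric blocks
\[
B^{(u)}_{a,b}=F_{a,b+u}\,F_{b,a+u},\qquad a,b\in[n]\cap([n]-u).
\]

The two factors are entries of $F$ at offsets $u+(b-a)$ and $u-(b-a)$ from the diagonal. If $|a-b|\le|u|$, these offsets do not have opposite signs, and their absolute values $|u|\pm(a-b)$ sum to $2|u|$. The signs in Eq.~\eqref{eq:F-entries} then cancel. If $|a-b|>|u|$, the absolute values sum to $2|a-b|>2|u|$. In both cases
\[
\lim_{t\to0}\ \frac{(2|u|)!}{t^{2|u|}}\,B^{(u)}_{a,b}=\binom{2|u|}{|u|+a-b}=\frac1{2\pi}\int_0^{2\pi}|1+e^{i\theta}|^{2|u|}\,e^{i(a-b)\theta}\,d\theta ,
\]
where the binomial coefficient is zero for $|a-b|>|u|$. The right-hand side is the Gram matrix of the linearly independent functions $e^{ia\theta}$ for a weight that is positive almost everywhere, so it is positive definite. There are finitely many blocks, and hence all of them are positive definite for small enough $t>0$.
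\end{proof}

\subsection{Proofs Sec.~\ref{sec:bounds}} \label{app:bounds}

\begin{proof}[Proof of Lem.~\ref{lem:blocks}]
Let $\rho=\cE\odot^{JP}\rho_X$. Write $\rho_X=\sum_ip_i\dyad{i}$ in the chosen eigenbasis, and let $C:=D^C(\cE)$ in that basis. Then $\Gamma=\frac12(C\rho_X+\rho_XC)$.

(1) Since $C\succeq0$ and $\tr_YC=\id_X$, we have
\[
\|P_kCP_l\|_1\le\|P_kC^{1/2}\|_2\,\|C^{1/2}P_l\|_2=\sqrt{r_kr_l}.
\]
Hence $\|\Gamma_{kl}\|_1\le\frac12(s_k+s_l)\sqrt{r_kr_l}\le s_k\sqrt{r_kr_l}$. The second inequality follows from Eq.~\eqref{eq:bins} and $s_k/s_l=2^j$.

(2) We prove the bound first with $d_Y$ and then with $d_X$ in place of $d$.

We have $D^J(\cE)=(\cE^\dagger\otimes\mathcal I_Y)(S)$, where $S$ acts on $\cY\otimes\cY$, $\mathcal I_Y$ is the identity channel and $\cE^\dagger$ is unital and completely positive. So $\|D^J(\cE)\|\le1$, and therefore $\|P_l\rho P_l\|\le s_l$. The partial transpose preserves the Hilbert-Schmidt norm, so
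\[
\|\Gamma_{kl}\|_2=\|P_l\rho P_k\|_2\le\|P_l\rho^{1/2}\|\,\|\rho^{1/2}P_k\|_2\le\sqrt{s_lw_k}.
\]
The rank of $\Gamma_{kl}$ is at most $r_kd_Y$. With Eq.~\eqref{eq:bins} this gives
\[
\|\Gamma_{kl}\|_1\le\sqrt{r_kd_Ys_lw_k}\le\sqrt{2d_Y}\;2^{-j/2}w_k .
\]

For the bound with $d_X$ we treat $\Gamma_{kl}$ one block row at a time. Let $I_k$ index the basis vectors in the range of $P_k$. Set $A_i:=\rho^{1/2}(\ket{i}\otimes\id_Y)$, so that
\[
\rho=\sum_{i,m}\dyad{i}{m}\otimes A_i^\dagger A_m,\qquad\Gamma=\sum_{i,m}\dyad{i}{m}\otimes A_m^\dagger A_i,\qquad\|A_i\|_2^2=p_i .
\]
Fix $i\in I_k$ and let $G_i:=(\bra{i}\otimes\id_Y)\,\Gamma P_l$. By duality of the trace and operator norms, there is a contraction $V=\sum_{m\in I_l}\ket{m}\otimes V_m$ from $\cY$ to $\cX\otimes\cY$ with
\[
\|G_i\|_1=\tr[G_iV]=\sum_{m\in I_l}\tr[A_m^\dagger A_iV_m]=\tr[B^\dagger A_i],\qquad B:=\sum_{m\in I_l}A_mV_m^\dagger .
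\]
Moreover,
\[
\|B\|_2^2=\sum_{m,m'\in I_l}\tr[A_m^\dagger A_{m'}V_{m'}^\dagger V_m]=\tr[\Gamma_{ll}Z],\qquad Z:=\sum_{m,m'\in I_l}\dyad{m}{m'}\otimes V_{m'}^\dagger V_m .
\]
With $S$ now the swap on $\cX\otimes\cX$, we have $Z=(\id_X\otimes V^\dagger)(S\otimes\id_Y)(\id_X\otimes V)$, so $\|Z\|\le1$. Part (1) then gives $\|B\|_2^2\le\|\Gamma_{ll}\|_1\le s_lr_l\le s_ld_X$. By Cauchy-Schwarz, $\|G_i\|_1\le\sqrt{s_ks_ld_X}$. Summing over $i\in I_k$,
\[
\|\Gamma_{kl}\|_1\le r_k\sqrt{s_ks_ld_X}=r_ks_k\sqrt{d_X}\;2^{-j/2}\le2\sqrt{d_X}\;2^{-j/2}w_k . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:pinching}]
Let $\rho=\sum_a\lambda_a\dyad{\psi_a}$ be an eigendecomposition with all $\lambda_a>0$. Regard $a$ and $k$ as random variables with joint distribution $\lambda_a\bra{\psi_a}P_k\ket{\psi_a}$, so that $k$ has distribution $w_k$. By joint convexity of the relative entropy,
\[
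D(\rho\|\omega)\le\sum_a\lambda_a\,D\Big(\dyad{\psi_a}\,\Big\|\,\sum_kP_k\dyad{\psi_a}P_k\Big)=H(k|a).
\]
We bound this conditional entropy in two ways.

First, $\Ex\,2^k=\sum_kw_k/s_k\le d_X$ by Eq.~\eqref{eq:bins}. Jensen's inequality gives $\Ex k\le\log d_X$, and Eq.~\eqref{eq:geometric} gives $H(k|a)\le H(k)\le\log(e\log(2d_X))$.

Second, let $z:=k+\log\lambda_a$, so that $2^z=\lambda_a/s_k$. Then
\[
\Ex\,2^{-z}=\sum_{a,k}s_k\bra{\psi_a}P_k\ket{\psi_a}\le d_Y\sum_kr_ks_k\le2d_Y .
\]
Averaging $\rho$ over the $d_Y^2$ Weyl unitaries on $Y$ gives $\rho_X\otimes\id_Y/d_Y$, whence $\rho\preceq d_Y\,\rho_X\otimes\id_Y$. Thus $\|\rho^{1/2}\rho_X^{-1}\rho^{1/2}\|=\|\rho_X^{-1/2}\rho\,\rho_X^{-1/2}\|\le d_Y$, and
\[
\Ex\,2^z=\sum_k\frac{\tr[\rho^2P_k]}{s_k}\le\tr[\rho^2\rho_X^{-1}]=\tr[\rho\cdot\rho^{1/2}\rho_X^{-1}\rho^{1/2}]\le d_Y .
\]
So $\Ex\,2^{|z|}\le3d_Y$ and $\Ex|z|\le\log(3d_Y)$. For fixed $a$ the possible values of $z$ differ by integers, so $k$ is determined by $a$, by $\lfloor|z|\rfloor$ and by whether $z\ge0$. By Eq.~\eqref{eq:geometric},
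\[
H(k|a)\le1+H(\lfloor|z|\rfloor)\le\log\big(2e\log(6d_Y)\big).
\]
The two bounds together give the claim.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:ED-example}]
We apply Lem.~\ref{lem:shaping} with $A=B=\C^N$, $M=N$, $P_k=Q_k=\dyad{k}$ and $L=4$. Then $\kappa_j=2/(2^j+2^{-j})$. For $j\in\mathbb Z$ let $J_j:=\{k\in[N]\mid k+j\in[N]\}$, and write $\oplus$ for addition modulo $N$. Define
\[
\tau_j:=\frac1N\Big(\sum_{k,l\in J_j}\dyad{k,k+j}{l,l+j}+\sum_{k\in[N]\setminus J_j}\dyad{k,k\oplus j}\Big).
\]
Each $\tau_j$ is a state with maximally mixed marginals and rank at most $1+|j|$. Set
\[
\tau:=\sum_{j\in\mathbb Z}q_j\tau_j,\qquad q_j:=\kappa_j/K,\qquad K:=\sum_{j\in\mathbb Z}\kappa_j .
\]

We first check the hypothesis of the lemma. Both $\cK_{h_A}$ and $\cK_{h_B}$ multiply $\dyad{k,k+j}{l,l+j}$ by $\kappa_{k-l}$, so they agree on $\tau$. Up to a diagonal positive semi-definite term, the partial transpose of the result is
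\begin{align}
\frac1{NK}\sum_j\sum_{k,l\in J_j}\kappa_j\,\kappa_{k-l}\dyad{l,k+j}{k,l+j}. \label{eq:cauchy-blocks}
\end{align}
Put $(a,b):=(l,k+j)$ and $(a',b'):=(k,l+j)$. This is a bijection from the terms of the sum to the quadruples in $[N]^4$ with $a+b=a'+b'$. We have $b-a=j+(k-l)$ and $b'-a'=j-(k-l)$. With $x_u:=2^u+2^{-u}$ it follows that
\[
\kappa_j\,\kappa_{k-l}=\frac4{x_{b-a}+x_{b'-a'}}=4\int_0^\infty e^{-t\,x_{b-a}}\,e^{-t\,x_{b'-a'}}\,dt .
\]
So the operator in Eq.~\eqref{eq:cauchy-blocks} is a direct sum, over the value of $a+b$, of Gram matrices, and is positive semi-definite. By Lem.~\ref{lem:shaping}, $\tau$ is LOCC-equivalent to a two-way ambiguous state $\rho$ with local dimensions $N\cdot16^{N-1}$.

It remains to bound $H(\tau)$. We have $K\ge1+2(\frac45+\frac8{17}+\frac{16}{65})>4$ and $\sum_j|j|\kappa_j\le4\sum_{j\ge1}j2^{-j}=8$, so $\sum_jq_j|j|\le2$. Eq.~\eqref{eq:geometric} for $|j|$, with one further bit for the sign, gives $H(q)\le\log(6e)$. By concavity of the logarithm,
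\[
H(\tau)\le H(q)+\sum_jq_j\log(1+|j|)\le\log(6e)+\log3=\log(18e).
\]
The hashing inequality in Eq.~\eqref{eq:hashing-rains} now yields $E_D(\rho)=E_D(\tau)\ge\log N-\log(18e)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:EN-example}]
Write $\rho=\rho^{(m)}$ and $\ket{\psi_s}=\ket{\beta_s}+\ket{e_s,e_s}$. The vectors $\ket{\beta_s}$ form an orthonormal basis of $\cX_0\otimes\cY_0$. Since $\braket{\psi_s}=2$ and $\tr\pi=2m^3$, the operator $\rho$ is a state. The cross terms $\dyad{\beta_s}{e_s,e_s}$ have vanishing partial traces, and one finds
\[
\rho_X=\rho_Y=\frac{\id_{\cX_0}}{2m}\oplus\frac{\id_{\cX_1}}{2m^2}.
\]
Hence $\cK_{\rho_X}$ and $\cK_{\rho_Y}$ both multiply the cross terms and their adjoints by $\kappa:=2\sqrt m/(m+1)\le2/\sqrt m$, and leave the rest of $\rho$ unchanged.

The partial transpose of $\sum_s\dyad{\beta_s}{e_s,e_s}$ is $m^{-1/2}G$, where
\[
G:=\sum_{s,a}\dyad{e_s}{a}\otimes W_s\dyad{a}{e_s}.
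\]
This operator sends $\ket{a,e_s}$ to $\ket{e_s}\otimes W_s\ket{a}$, so it maps $\cX_0\otimes\cY_1$ unitarily onto $\cX_1\otimes\cY_0$. On the range of $\pi$, therefore, $G+G^\dagger$ has eigenvalues $\pm1$, each with multiplicity $m^3$. Now
\[
6\,\cT_X(\rho)=\frac1{m^2}\Big(\id_{\cX_0\otimes\cY_0}+\sum_s\dyad{e_s,e_s}\Big)+\frac1{m^3}\Big(2\pi+\sqrt m\,(G+G^\dagger)\Big),
\]
and the two brackets have orthogonal supports. Thus
\[
6\,\|\cT_X(\rho)\|_1=2+(2+\sqrt m)+|2-\sqrt m|=2+2\max(2,\sqrt m).
\]
After dephasing on either side, the coefficient $\sqrt m$ of $G+G^\dagger$ becomes $\kappa\sqrt m\le2$, so the partial transpose is positive semi-definite. By Thm.~\ref{thm:criterion}, $\rho$ is two-way ambiguous.
\end{proof}

\subsection{Proofs Sec.~\ref{sec:copies}} \label{app:copies}

\begin{proof}[Proof of Thm.~\ref{thm:copies}]
Assume without loss of generality that $\sigma:=\rho_X$ is invertible, and let $\Gamma:=\cT_X(\rho)$ in an eigenbasis of $\sigma$. By Thm.~\ref{thm:criterion}, $\rho^{\otimes n}$ is ambiguous iff
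\begin{align}
\cK_{\sigma^{\otimes n}}(\Gamma^{\otimes n})\succeq0 . \label{eq:n-copies}
\end{align}

(1) If $\rho$ is PPT then $\rho^{\otimes n}$ is PPT, hence ambiguous. Conversely, assume Eq.~\eqref{eq:n-copies}. The dephasing leaves the diagonal block of each eigenspace unchanged, so $\bra{x}\Gamma^{\otimes n}\ket{x}\ge0$ whenever $\ket{x}$ lies in an eigenspace of $(\sigma\otimes\id_Y)^{\otimes n}$. As $\tr\Gamma=1$, there is an eigenvector $\ket{y}$ of $\sigma\otimes\id_Y$ with $\bra{y}\Gamma\ket{y}>0$.

Take any $\ket{v}\in\cX\otimes\cY$, and decompose it as $\ket{v}=\sum_{k=1}^r\ket{v_k}$ along the eigenspaces of $\sigma\otimes\id_Y$. Define the Hermitian $r\times r$ matrix $G_{kl}:=\bra{v_k}\Gamma\ket{v_l}$. For a set $I=\{k_1,\dots,k_m\}$ of $m\le r\le n$ indices, let
\[
\ket{x}:=\sum_{\nu}\operatorname{sgn}(\nu)\,\ket{v_{k_{\nu(1)}}}\otimes\cdots\otimes\ket{v_{k_{\nu(m)}}}\otimes\ket{y}^{\otimes(n-m)},
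\]
where $\nu$ runs over the permutations of $\{1,\dots,m\}$. All summands lie in the same eigenspace of $(\sigma\otimes\id_Y)^{\otimes n}$. With $G_I$ the principal submatrix on $I$, we obtain
\[
0\le\bra{x}\Gamma^{\otimes n}\ket{x}=m!\,\det(G_I)\,\bra{y}\Gamma\ket{y}^{\,n-m}.
\]
All principal minors of $G$ are thus non-negative, so $G\succeq0$ and $\bra{v}\Gamma\ket{v}=\sum_{k,l}G_{kl}\ge0$. Hence $\rho$ is PPT.

(2) We apply a local filter to a Werner state \cite{Wer89}. Fix $\beta$ with $\frac1N<\beta<\frac1{N-1}$. For $0<t<1$ let $\sigma$ be the state proportional to $\sum_{i\in[N]}t^{N^i}\dyad{i}$, and set
\[
\rho:=\frac1{N-\beta}\,\sigma^{1/2}(\id-\beta S)\,\sigma^{1/2}.
\]
Since $\beta<1$ and $\tr_Y(\id-\beta S)=(N-\beta)\,\id_X$, this is a state with $\rho_X=\sigma$. Its partial transpose is a positive multiple of $\sigma^{1/2}B\sigma^{1/2}$, where
\[
B:=\id-\beta\sum_{i,j\in[N]}\dyad{i,i}{j,j}.
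\]
The operator $B$ has the eigenvalue $1-\beta N<0$, so $\rho$ is not PPT. On the other hand, for $I\subsetneq[N]$ the compression of $B$ to $\mathcal H_I:=\operatorname{span}\{\ket{i}\mid i\in I\}\otimes\cY$ has least eigenvalue $1-\beta|I|>0$.

Let $n\le N-1$. Conjugation by $(\sigma^{\otimes n})^{1/2}$ commutes with $\cK_{\sigma^{\otimes n}}$, so Eq.~\eqref{eq:n-copies} follows once $\cK_{\sigma^{\otimes n}}(B^{\otimes n})\succeq0$. The eigenvalue of $\sigma^{\otimes n}$ on $\ket{i_1,\dots,i_n}$ is proportional to $t^{N^{i_1}+\dots+N^{i_n}}$. As $n<N$, the base-$N$ digits of the exponent record how often each letter occurs in the string, that is, its type. For $t\to0$ the coefficients in Eq.~\eqref{eq:K} between different types therefore tend to zero, and $\cK_{\sigma^{\otimes n}}(B^{\otimes n})$ converges to the direct sum of the compressions of $B^{\otimes n}$ to the type subspaces.

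Each type uses a proper subset $I$ of the letters, so its subspace lies in $\mathcal H_I^{\otimes n}$, on which the compression of $B^{\otimes n}$ is positive definite. The limit is thus positive definite. For small enough $t$, Eq.~\eqref{eq:n-copies} therefore holds for all $n\le N-1$ at once.
\end{proof}

\end{document}
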